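# Approximate Repair of Symbolic Models in the Polynomial Hierarchy: LTL and Fail-Safe CTL\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kripke structure $M$ described by Boolean circuits can have exponentially many states, and checking it against even a fixed invariant is PSPACE-complete. We show that it can be *repaired* within the polynomial hierarchy (PH), with exact correctness and approximate minimality. Fix a satisfiable LTL formula $\phi$, or a CTL\* formula that is *fail-safe*, meaning that its state predicates can all hold at once. Given $M$, $s$ and $\varepsilon$, our randomized algorithm runs with a PH oracle in time polynomial in the description of $M$, in $s$ and in $1/\varepsilon$. It always returns a model of $\phi$, described by circuits with oracle gates. The expected number of changes is at most $(1+\varepsilon)\,\mathrm{opt}_s+\varepsilon|M|+O(1)$, where $\mathrm{opt}_s$ is the cost of the best repair with a description of length $s$, and $|M|$ counts states and transitions. The same holds for satisfiable formulas of the full CTL if the competing descriptions include a Hintikka labeling. For LTL, a SAT oracle suffices, at the price of a factor polylogarithmic in the size of the state space and a comparison only with repairs that change transitions. Unless complexity classes collapse, one cannot drop the additive error, the restriction on formulas, or the bound $s$.

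## 1. Introduction

The *Model Repair* problem starts from a model that violates a temporal formula and asks for a nearest model that satisfies it [10, 32]. Its main obstacle is *state explosion*: a system with $n$ Boolean variables can have $2^n$ states.

Chatzieleftheriou, Bonakdarpour, Katsaros and Smolka [12] proposed to overcome this obstacle by abstraction. Their Abstract Model Repair framework refines an abstraction until model checking gives a definite answer, repairs the abstraction, and transfers the changes to the concrete model. For a fragment of CTL, the repair step takes time polynomial in the size of the abstraction. That size is not bounded, however, and minimality is pursued heuristically.

This leaves open whether repair can provably escape state explosion. At first sight it cannot. Model checking a symbolic model is PSPACE-complete [22], and a minimum repair is empty exactly when the model is correct. Any procedure that first decides whether repair is needed meets the same barrier.

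We show that the barrier disappears, for large classes of formulas, once a small fraction of additional changes is tolerated. A repair procedure need not find out whether its input is correct. It can search for short counterexamples only, and then remove all long ones without finding any of them. The second step uses a random abstraction whose repaired version is correct by construction, so the abstract model is never built or checked.

Our contributions, all for a fixed satisfiable formula, are the following.

- We prove a ranking theorem. In a circuit-defined graph without short cycles, one can sample a ranking function that fails on any given edge with probability at most $\varepsilon$. It is evaluated with an NP oracle, in time polynomial in the circuit size and $1/\varepsilon$.
- We give a polynomial-time repair algorithm with a PH oracle for LTL and for fail-safe CTL\*. Its output always satisfies the formula. In expectation, it competes with every repair that has a short description, up to a factor $1+\varepsilon$ and an additive error $\varepsilon|M|+O(1)$. The competing repair need not have a short correctness proof. For the full CTL, it must come with a short Hintikka labeling.
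- For LTL and repairs that change only transitions, we give a counterexample-guided algorithm that makes polynomially many SAT calls. It loses a factor $O(n^2)$, in addition to the additive error.
- We show that exponentially small $\varepsilon$, or a suitable fixed ACTL formula, makes the problem PSPACE-hard. Competing with repairs of unbounded description length is NEXP-hard.

Two limitations should be kept in mind. The guarantee is additive, so the algorithm may alter an $\varepsilon$ fraction of a model that needed a single change. Also, the guards of the repaired model contain oracle gates, which are SAT queries in the case of LTL.

*Organization.* Section 2 introduces symbolic models and the tools that we use. Section 3 defines the repair problem and states the main results. Section 4 proves the ranking theorem. Section 5 presents the repair framework, and Section 6 the SAT-based algorithm. Section 7 proves the lower bounds. Section 8 discusses related work, and Section 9 concludes.

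## 2. Symbolic Kripke Structures

### 2.1. Models and formulas

Let $AP$ be a finite set of atomic propositions.

**Definition 2.1.** A *Kripke structure* (KS) is a tuple $M=(S,S_0,R,L)$, where $S$ is finite, $S_0\subseteq S$, the relation $R\subseteq S\times S$ is total, and $L:S\to 2^{AP}$. Its *size* is $|M|=|S|+|R|$. We write $M\models\phi$ if every initial state satisfies $\phi$.

A KS is *symbolic* if $S\subseteq\{0,1\}^n$ and it is given by Boolean circuits for $S$, $S_0$, $R$ and $L$, together with a circuit $\mathit{next}$ that returns one successor of each state. We write $\langle M\rangle\ge n$ for the length of this description. In an *oracle description*, the circuits may contain gates for a fixed language.

When a model is extended by new state bits, its old states are identified with their paddings by zeros. An LTL formula holds at a state if it holds on all paths from that state.

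**Definition 2.2.** A *state predicate* is a Boolean combination of atomic propositions. A CTL\* formula is *fail-safe* if it is built from state predicates using $\wedge,\vee,\mathsf A,\mathsf E,\mathsf X,\mathsf F,\mathsf G,\mathsf U$ and the weak until $\mathsf W$, and a single valuation satisfies all of these predicates.

*Example.* The two properties repaired in [12], $\mathsf{AG}\,\mathsf{EX}\,q$ and $\mathsf{AG}(p\to q)$, are fail-safe. So is $\mathsf{AG}(\neg\mathit{req}\vee\mathsf{AF}\,\mathit{grant})\wedge\mathsf{AG}\,\mathsf{EF}\,\mathit{reset}$. There is no restriction on conjunctions or on the nesting of path quantifiers.

For the full CTL we use Hintikka labelings [15]. Let $\phi$ be built from literals (including the constants) using $\wedge,\vee,\mathsf{QX},\mathsf{QU},\mathsf{QW}$, where $\mathsf Q\in\{\mathsf A,\mathsf E\}$. Its closure $cl(\phi)$ consists of its subformulas, together with $\mathsf{QX}\theta$ for each subformula $\theta$ of the form $\mathsf Q(\psi_1\mathsf U\psi_2)$ or $\mathsf Q(\psi_1\mathsf W\psi_2)$. Given $J:S\to2^{cl(\phi)}$, such a $\theta$ is *pending* at $u$ if $\theta\in J(u)$ and $\psi_2\notin J(u)$. An *exit* for $\theta$ is a state with a successor $v$ such that $\psi_2\in J(v)$.

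**Definition 2.3.** The map $J$ is a *Hintikka labeling* if the following hold.

1. $\phi\in J(u)$ for all $u\in S_0$. Literals in $J(u)$ hold at $u$. With a conjunction, $J(u)$ contains both conjuncts, and with a disjunction it contains a disjunct.
2. If $\theta$ is pending at $u$, then $\psi_1,\mathsf{QX}\theta\in J(u)$.
3. If $\mathsf{AX}\psi\in J(u)$, then $\psi\in J(v)$ for every successor $v$. If $\mathsf{EX}\psi\in J(u)$, this holds for some successor.
4. No $\mathsf{AU}$ formula is pending throughout an infinite path. If an $\mathsf{EU}$ formula is pending at $u$, it is pending throughout some path from $u$ to an exit.

All formulas in $J(u)$ are then true at $u$. Conversely, labeling each state of a model of $\phi$ with its true closure formulas gives a Hintikka labeling. Such a labeling has constantly many values and contains no ranking information.

### 2.2. Tools

We use the translation of LTL into Büchi automata [31], the finite model property of our logics, and four standard facts.

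**(F1) Min-wise hashing** [19]. There is a family of functions $h:\{0,1\}^n\to\{0,1\}^{O(n)}$, which can be sampled and evaluated in polynomial time, such that for all $c\in A\subseteq\{0,1\}^n$,
$$\Pr[h(c)=\min h(A)]\le \frac{3}{2|A|}.$$
Constant-wise independent functions with a sufficiently large range have this property.

**(F2) Marking.** Let $w$ be a power of two. A random affine hash function marks strings pairwise independently, each with probability $1/w$. By Chebyshev's inequality, a given set of $w^2$ strings contains no marked string with probability at most $1/w$.

**(F3) Approximate counting** [28, 30]. There is a $\Sigma_2^p$ predicate of a circuit $C$, a binary integer $t$ and a unary integer $j$ that is true if $C$ accepts at most $t$ inputs and false if it accepts more than $(1+1/j)t$. This fact relativizes.

**(F4) Sampling** [5]. With an NP oracle, a uniformly random accepted input of a satisfiable circuit can be generated in polynomial time, with exponentially small probability of reporting failure.

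Throughout, $\phi$ is fixed and satisfiable, and constants in $O(\cdot)$ may depend on it.

## 3. The Symbolic Model Repair Problem

We use the distance of [12]:
$$d(M,M')=|S\,\Delta\,S'|+|R\,\Delta\,R'|+|\{u\in S\cap S' : L(u)\ne L'(u)\}|.$$

**Definition 3.1.** A *repair* of $M$ is a KS $N\models\phi$ with the same initial states as $M$. A *transition repair* also keeps all states of $M$ and their labels. We define four costs, where a minimum over the empty set is $\infty$.

- $\mathrm{opt}(M)$ is the least distance from $M$ to a repair.
- $\mathrm{opt}_s(M)$ is the least distance to a symbolic repair $N$ with $\langle N\rangle\le s$.
- $\mathrm{opt}^H_s(M)$, for a CTL formula, is the least distance to a symbolic repair that, together with a circuit for a Hintikka labeling, has description length at most $s$.
- $\mathrm{del}_s(M)$ is the least number of transitions deleted by a transition repair whose deletions are selected from $R$ by a circuit of description length at most $s$.

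A repair always exists. The *trivial repair* adds a fixed model of $\phi$ and gives every initial state the label and successors of its root.

The quantity $\mathrm{opt}_s$ accounts for every repaired system that can be written down in $s$ bits, however it is found and however hard it is to verify.

**Theorem 3.2.** *Let $\phi$ be a fixed satisfiable LTL formula or a fixed fail-safe CTL\* formula. There is a randomized algorithm with a PH oracle that, given a symbolic KS $M$, an integer $s$ and $\varepsilon\in(0,1]$, runs in time polynomial in $\langle M\rangle$, $s$ and $1/\varepsilon$. It always outputs a description, with PH gates, of a repair $M'$, and*
$$\mathbb E\,d(M,M')\le(1+\varepsilon)\,\mathrm{opt}_s(M)+\varepsilon|M|+O(1).$$
*For LTL, a $\Sigma_2^p$ oracle and NP gates suffice. For an arbitrary fixed satisfiable CTL formula, the statement with a PH oracle and PH gates holds with $\mathrm{opt}^H_s$ in place of $\mathrm{opt}_s$.*

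**Theorem 3.3.** *Let $\phi$ be a fixed satisfiable LTL formula. There is a randomized algorithm with an NP oracle that runs in time polynomial in $\langle M\rangle$, $s$ and $1/\varepsilon$, and always outputs a description, with NP gates, of a repair $M'$. If $M$ has $n$ state bits, then with probability at least $2/3$,*
$$d(M,M')\le O(n^2)\,\mathrm{del}_s(M)+\varepsilon|M|+O(1).$$

**Theorem 3.4.** *For symbolic KSs $M$ with $n$ state bits, the following hold.*

1. *For $\phi=\mathsf Gp$, it is PSPACE-hard to distinguish $M\models\phi$ from $\mathrm{opt}(M)\ge2^{-\sqrt n}|M|$.*
2. *For a fixed ACTL formula $\phi$, it is PSPACE-hard to distinguish $M\models\phi$ from $\mathrm{opt}(M)\ge|M|/n$.*
3. *For a fixed LTL formula, it is NEXP-hard to distinguish $\mathrm{opt}(M)\le\sqrt{|M|}$ from $\mathrm{opt}(M)\ge|M|/n$.*

*Example.* In self-stabilization, every state is initial and the requirement is $\mathsf{FG}\,\mathit{legit}$. The trivial repair rewrites the entire protocol. Suppose that some correct protocol of length $s$ is at distance $\delta|M|$ from the given one, where $\delta\le1$. Theorem 3.2 produces a correct protocol at expected distance at most $(\delta+2\varepsilon)|M|+O(1)$, even if the competing protocol takes exponentially many steps to converge.

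If few transitions leave the initial states, the trivial repair already meets the additive bounds above. The construction in Section 5 gives more: after selecting a candidate repair, it deletes each *individual* transition of that candidate with small probability.

## 4. Ranking Functions from Bounded Reachability

The main difficulty is liveness. We must break every long cycle of an exponentially large graph, using only questions about short paths.

*Example.* Arrange exponentially many large layers in a ring, with all edges from each layer to the next. There is no short cycle. Deleting edges independently with a small probability almost surely leaves a cycle. The deletions must therefore be coordinated, although the names of the vertices may not reveal their layers.

Let $G$ be a digraph on a subset of $\{0,1\}^n$, with positive integer edge lengths $\ell$. Let $\mathrm{dist}$ denote directed distance. For a power of two $w\ge2$, put
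$$k=3(n+\log_2w),\qquad D=2kw.$$
Closed walks are understood to contain at least one edge.

Let $B$ be a set of vertices, and let $\rho$ map the vertices to a finite linear order. An edge $(u,v)$ is *ranked* if $\rho(v)\le\rho(u)$, with strict inequality when $v\in B$. An infinite path of ranked edges visits $B$ only finitely often.

**Theorem 4.1 (Ranking).** *Suppose that no vertex of $B$ lies on a closed walk of length at most $2D$. There is a random map $\rho$, determined by a seed of length polynomial in $n$ and $\log w$, such that for every edge $e$,*
$$\Pr[e\text{ is not ranked}]\le\frac{4(n+1)\,\ell(e)}{w}.$$
*If $G$ and $\ell$ are given by circuits and $B$ by a nondeterministic circuit, then $\rho(v)$ is computable from the seed with an NP oracle, in time polynomial in $w$ and the circuit sizes. This also holds relative to any oracle.*

*Proof.* Put $b_i=2(k-i)w$ for $0\le i\le k$. For each level $i=1,\dots,k$, independently choose a function $h_i$ from (F1) and a radius $t_i$ uniformly from $\{b_i+w+1,\dots,b_i+2w\}$. The radii decrease and are at most $D$. The *key* of $c$ at level $i$ is the pair $(h_i(c),c)$, ordered lexicographically.

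For a vertex $v$, let $X_1(v)=B$ and define
$$
\begin{aligned}
A_i(v)&=\{c\in X_i(v):\mathrm{dist}(c,v)\le t_i\},\\
c_i(v)&=\text{the element of }A_i(v)\text{ with the least key},\\
X_{i+1}(v)&=\{c\in X_i(v)\setminus\{c_i(v)\}:\mathrm{dist}(c_i(v),c)\le D\}.
\end{aligned}
$$
If $A_i(v)$ is empty, then $c_i(v)$ is undefined, its key is $\infty$, and $X_{i+1}(v)=\emptyset$. Let $\rho(v)$ be the sequence of the keys of $c_1(v),\dots,c_k(v)$, ordered lexicographically.

*Evaluation.* Once $c_1(v),\dots,c_{i-1}(v)$ are known, membership in $A_i(v)$ is an NP predicate. Its witness consists of a witness for membership in $B$ and of $i$ paths with at most $D$ edges each. Binary search on the key therefore finds $c_i(v)$.

Now fix an edge $(u,v)$ of length $\ell$. We may assume that $\ell\le w$, since otherwise the bound is trivial.

*Monotonicity.* Call level $i$ *critical* if $c_i(u)$ is defined and $\mathrm{dist}(c_i(u),u)>t_i-\ell$. Suppose that no level is critical, and that $\rho(u)$ and $\rho(v)$ first differ at level $i$. Then $X_i(u)=X_i(v)$. Either $c_i(u)$ is undefined, or $\mathrm{dist}(c_i(u),v)\le t_i$ and hence $c_i(u)\in A_i(v)$. In both cases $v$ has the smaller key at level $i$. Thus $\rho(v)\le\rho(u)$ unless some level is critical.

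Condition on the choices made before level $i$. This fixes $X_i(u)$. Put
$$a_i(t)=|\{c\in X_i(u):\mathrm{dist}(c,u)\le t\}|,\qquad g_i(t)=\ln(1+a_i(t)).$$
If $t_i=t$ and $a_i(t)>0$, then by (F1) the level is critical with probability at most
$$\frac32\cdot\frac{a_i(t)-a_i(t-\ell)}{a_i(t)}\le3\,\frac{a_i(t)-a_i(t-\ell)}{1+a_i(t)}\le3\big(g_i(t)-g_i(t-\ell)\big).$$
If $a_i(t)=0$, the level is not critical.

Sum the last expression over the $w$ possible radii. Only unit increments of $g_i$ between $b_i$ and $b_{i-1}$ occur, and each occurs at most $\ell$ times. The conditional probability that level $i$ is critical is therefore at most
$$\frac{3\ell}{w}\big(g_i(b_{i-1})-g_i(b_i)\big).$$
Since $X_{i+1}(u)\subseteq X_i(u)$, we have $g_{i+1}(b_i)\le g_i(b_i)$. For every outcome, the differences in parentheses thus sum to at most $g_1(b_0)\le n+1$. Hence some level is critical with probability at most $3(n+1)\ell/w$.

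*Strictness.* Let $v\in B$, and put $Y_i=A_i(v)\cap X_{i+1}(v)$. No two distinct vertices of $B$ are within distance $D$ of each other in both directions. The function $h_i$ is independent of $A_i(v)$, so for nonempty $A_i(v)$, (F1) gives
$$\mathbb E\big[\,|Y_i|\;\big|\;A_i(v)\big]\le\frac{3}{2|A_i(v)|}\binom{|A_i(v)|}{2}\le\frac34|A_i(v)|.$$
The radii decrease, so $A_{i+1}(v)\subseteq Y_i$. It follows that $\mathbb E|Y_k|\le2^n(3/4)^k\le1/w$.

We have $v\in A_1(v)$. If $v\in A_i(v)$ and $c_i(v)\ne v$, then $v\in X_{i+1}(v)$, because $\mathrm{dist}(c_i(v),v)\le D$. So if $v$ is never chosen, then $v\in Y_k$. Consequently, $c_i(v)=v$ for some $i$, except with probability $1/w$.

In that event, $\rho(u)=\rho(v)$ would imply $c_i(u)=v$, and so $\mathrm{dist}(v,u)\le D$. The edge $(u,v)$ would then close a walk of length at most $2D$ through $v$, which is excluded. Adding the two failure probabilities proves the theorem. ∎

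## 5. The Repair Framework

### 5.1. The repair process

A *candidate* is a symbolic KS $N$. It is *correct* if $N\models\phi$. In the case of the full CTL, a candidate also includes a circuit $J$, and it is correct if $J$ is a Hintikka labeling. In this section, $n$ is the number of state bits of the candidate.

**Definition 5.1.** A *completion scheme* for $\phi$ consists of a test and a patch. Both take a candidate $N$ and a power of two $w\ge2$, written in unary. The test is in PH. The patch uses a random seed $\omega$ to produce, in polynomial time, a description with PH gates of a KS $N_\omega$ with the same initial states. We require the following.

- **(C1)** Every correct candidate passes the test.
- **(C2)** If $N$ passes, then $N_\omega\models\phi$ for every seed.
- **(C3)** If $N$ passes, each transition is deleted with probability $O(n/w)$, and $\mathbb E\,d(N,N_\omega)=O(n/w)\,|N|+O(1)$.

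An incorrect candidate may pass the test. This is what allows the test to be easier than model checking. Each of our patches adds a fixed KS $Z$, deletes some transitions, and adds some transitions into $Z$.

Given a completion scheme, the repair process is as follows.

**Step 1.** Choose $w=\Theta(s/\varepsilon)$ so large that the factor $O(n/w)$ in (C3) is at most $\varepsilon/3$ for all $n\le s$.

**Step 2.** Consider the candidates of description length at most $s$ that have the initial states of $M$ and pass the test. If there are none, return the trivial repair. Otherwise find one, $N$, whose distance from $M$ is within a factor $1+\varepsilon/3$ of the least.

**Step 3.** Sample a seed $\omega$ and return $N_\omega$.

*Proof of Theorem 3.2.* Completion schemes for the three classes are constructed in Propositions 5.3, 5.4 and 5.5.

Checking that a description defines a KS with the right initial states is in coNP, because $\mathit{next}$ witnesses totality. The distance $d(M,N)$ is the number of inputs accepted by a circuit built from the two descriptions. Consider the question whether there are an eligible candidate and a $t'\le t$ for which this circuit and $t'$ satisfy the predicate of (F3), with $j=\lceil3/\varepsilon\rceil$. This question is in PH, and it is in $\Sigma_2^p$ when the test is in coNP. Binary search on $t$, followed by prefix search for the candidate, implements Step 2.

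The output is a repair by (C2). By (C1), $d(M,N)\le(1+\varepsilon/3)\,\mathrm{opt}_s(M)$. Since $|N|\le|M|+d(M,N)$, condition (C3) gives
$$\mathbb E\,d(M,N_\omega)\le(1+\varepsilon/3)^2\,\mathrm{opt}_s(M)+\tfrac{\varepsilon}{3}|M|+O(1).$$
This implies the stated bound. For the full CTL, the same argument applies with $\mathrm{opt}_s^H$. ∎

### 5.2. Linear-time properties

Let $\phi$ be an LTL formula, and let $(Q,Q_0,\delta,Q_F)$ be a Büchi automaton for $\neg\phi$. Call $P\subseteq Q$ *viable* if some infinite word is accepted from no state of $P$. Subsets of viable sets are viable. For each viable $P$, choose an ultimately periodic such word, and a lasso-shaped KS with first state $z_P$ that spells it. Let $Z$ be the disjoint union of these lassos.

For use in Section 6, we allow the transitions of $N=(S,S_0,R,L)$ to have positive integer lengths $\ell$, given by a circuit. The *product* has vertex set $S\times Q$. It has an edge $(u,q)\to(v,q')$ of length $\ell(u,v)$ whenever $(u,v)\in R$ and $q'\in\delta(q,L(u))$. A vertex is *accepting* if its second component is in $Q_F$.

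Let $r(u,q)$ be the distance from $S_0\times Q_0$ to $(u,q)$. Let $D$ be the bound of Section 4 for the product. An *obstacle* is one of the following:

1. a state $u$ such that $\delta(\{q:r(u,q)\le w\},L(u))$ is not viable;
2. an accepting vertex with $r\le w$ that lies on a closed walk of length at most $2D$.

An obstacle is witnessed by at most $|Q|$ paths, or by a path and a closed walk. The transitions that they use form a set of total length at most
$$T=|Q|w+2D.$$
We call this set a *witness*. The existence of an obstacle is an NP question, and a witness can be found with an NP oracle.

**Lemma 5.2.**

1. *If a KS keeps the states, initial states and labels of $N$ and contains all transitions of a witness, then it violates $\phi$.*
2. *If $N$ has no obstacle, one can sample in polynomial time a description, with NP gates, of a KS $N_\omega$ that always satisfies $\phi$. Each transition $e$ is deleted with probability $O(n\,\ell(e)/w)$. Apart from $Z$, at most one transition is added for each deleted transition, and nothing else changes.*

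*Proof.* (1) An obstacle of the second kind gives an accepted lasso. For the first kind, take any infinite path from a successor of $u$. Its word is accepted from some state of the non-viable set. Prefixing the corresponding witness path gives an initial path that violates $\phi$.

(2) Apply Theorem 4.1 to the product, taking for $B$ the accepting vertices with $r\le w$. Choose $t$ uniformly from $\{1,\dots,w\}$, and put
$$I(u)=\{q:r(u,q)\le t\},\qquad P(u)=\delta(I(u),L(u)).$$
Every $P(u)$ is viable. Keep a transition $(u,v)$ if $P(u)\subseteq I(v)$ and all product edges $(u,q)\to(v,q')$ with $q\in I(u)$ are ranked. Delete the other transitions. If $(u,\mathit{next}(u))$ is deleted, add $(u,z_{P(u)})$. The result is total and can be described with NP gates.

The inclusion $P(u)\subseteq I(v)$ can fail only if $r(u,q)\le t<r(u,q)+\ell(u,v)$ for some $q$. This has probability at most $|Q|\,\ell(u,v)/w$. Theorem 4.1, applied to at most $|Q|^2$ product edges, bounds the remaining probability of deletion.

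Suppose that some initial path of $N_\omega$ has an accepting run. As long as the path uses kept transitions, the state of the run at $u$ belongs to $I(u)$. In particular, the accepting vertices that it visits belong to $B$.

If the path uses kept transitions forever, we obtain a path of ranked edges that visits $B$ infinitely often, which is impossible. Otherwise it takes a transition $(u,z_{P(u)})$. The run is then in $P(u)$, and the remaining word is accepted from no state of that set. Hence $N_\omega\models\phi$. ∎

**Proposition 5.3.** *Every LTL formula has a completion scheme with a coNP test and NP gates.*

*Proof.* Give all transitions length one, test for the absence of obstacles, and apply Lemma 5.2. ∎

This patch can be read as an abstract repair. Consider the abstraction function
$$\alpha(u)=\big(L(u),\,I(u),\,(\rho(u,q))_{q\in Q}\big).$$
Whether $(u,v)$ is kept depends only on $\alpha(u)$ and $\alpha(v)$, so the deletions are *RemoveMay* operations in the sense of [12]. The proof of correctness applies equally to the may-paths of the repaired abstraction. There may be exponentially many abstract states, but we only ever evaluate $\alpha$.

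### 5.3. Fail-safe branching-time properties

**Proposition 5.4.** *Every fail-safe CTL\* formula has a completion scheme.*

*Proof.* Let $Z$ consist of one state $\top$ with a self-loop, labeled by a valuation that satisfies all state predicates of $\phi$. It satisfies every subformula of $\phi$. To *redirect* a transition $(u,v)$ is to replace it with $(u,\top)$.

For every state subformula $\theta$, we define a set $[\theta]\subseteq S$ that does not depend on the seed. We also request some redirections and some additional transitions to $\top$. All requests are computed in $N$, and $N_\omega$ is obtained by carrying out all of them. We prove by induction that
$$N,u\models\theta\quad\Longrightarrow\quad u\in[\theta]\quad\Longrightarrow\quad N_\omega,u\models\theta.\tag{$*$}$$
The test is $S_0\subseteq[\phi]$, so $(*)$ gives (C1) and (C2).

For a state predicate, $[\theta]$ is its truth set. Conjunction and disjunction are interpreted as intersection and union.

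Let $\theta$ be $\mathsf A\psi$ or $\mathsf E\psi$, and let $\theta_1,\dots,\theta_j$ be the maximal state subformulas of $\psi$. Give $u$ the letter $\lambda(u)=\{i:u\in[\theta_i]\}$, and give $\top$ the full letter $\mathbf 1$. As a property of words, $\psi$ is preserved when letters are enlarged. By induction, the $\lambda$-word of a path of $N$ that satisfies $\psi$ also satisfies $\psi$. Likewise, a path of $N_\omega$ satisfies $\psi$ if its $\lambda$-word does. It therefore suffices to argue about $\lambda$-words. Products below are formed with $N$, the labeling $\lambda$ and unit lengths.

*Case $\theta=\mathsf A\psi$.* Take a Büchi automaton for $\neg\psi$. Whenever it has a transition on a letter, add the same transition on all smaller letters. This does not change its language. Call $q$ *doomed* if $\mathbf 1^\omega$ is accepted from $q$. Every word is accepted from a doomed state.

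Let $H$ consist of the product vertices with a doomed second component, together with the accepting vertices on closed walks of length at most $2D$. An accepting infinite path starts at every vertex of $H$. Let $e(u,q)$ be the distance from $(u,q)$ to $H$, and put
$$[\theta]=\{u:e(u,q)>w\text{ for all }q\in Q_0\}.$$
If $N,u\models\theta$, these distances are infinite. This proves the first implication in $(*)$.

Apply Theorem 4.1, taking for $B$ the accepting vertices outside $H$. Choose $t$ uniformly from $\{1,\dots,w\}$. Request the redirection of $(u,v)$ if some product edge $(u,q)\to(v,q')$ with $e(u,q)>t$ is unranked or has $e(v,q')\le t$. The latter alternative forces $t=e(v,q')$. The request therefore has probability $O(n/w)$.

Suppose that a path of $N_\omega$ from $u\in[\theta]$ has an accepting run. Until the path reaches $\top$, the run follows ranked edges between vertices with $e>t$. Every accepting vertex of this kind belongs to $B$, so the path must reach $\top$.

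Let $(u',q)$ be the last product vertex before it does, and let $q'$ be the next state of the run. Then $q'$ is doomed. Since $u'$ has a successor in $N$, we get $e(u',q)\le1\le t$, a contradiction. This proves the second implication.

*Case $\theta=\mathsf E\psi$.* Take a Büchi automaton for $\psi$, remove the states with empty language, and close its transitions under enlarging letters. Then $\mathbf 1^\omega$ is accepted from every state. Put $m=|Q|w^2$.

Let $[\theta]$ consist of the states $u$ such that, from $\{u\}\times Q_0$, the product has an accepting lasso with at most $m$ edges or a simple path with $m$ edges. If $N,u\models\theta$, there is an accepting lasso consisting of a simple path and one closing edge. It is either short or begins with a long simple path. Hence $u\in[\theta]$.

Mark states as in (F2), and request a transition to $\top$ from every marked state. Also request one from $u\in[\theta]$ if neither of the following starts in $\{u\}\times Q_0$:

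- an accepting lasso with at most $m$ edges;
- a path with at most $m$ edges whose last edge starts at a marked state.

The edges of a simple product path with $m$ edges start at no fewer than $w^2$ distinct states of $N$. So each state receives a request with probability at most $2/w$.

Let $u\in[\theta]$. Either an accepting lasso from $\{u\}\times Q_0$ survives in $N_\omega$, or some product path from that set has an edge starting at a state with a transition to $\top$ in $N_\omega$. In the second case, follow the path to the first such state and move to $\top$. No earlier transition of the path has been redirected. The run extends to an accepting run on the remaining word $\mathbf 1^\omega$. This proves $(*)$.

All sets and requests are defined from those of the subformulas by polynomial-time computations and a constant number of quantifier alternations over strings of polynomial length. Since $\phi$ is fixed, they lie at a fixed level of PH. Summing the probabilities over the subformulas gives (C3). ∎

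### 5.4. The full CTL

Without a fail-safe state, the target of a redirection must depend on the obligations of the redirected transition. A Hintikka labeling supplies this information.

**Proposition 5.5.** *Every CTL formula has a completion scheme for candidates $(N,J)$.*

*Proof.* Let $Z$ contain a finite model with root $z_P$ for every satisfiable $P\subseteq cl(\phi)$. The test checks conditions 1–3 of Definition 2.3, the satisfiability of every $J(u)$, and the following bounded form of condition 4.

- No $\mathsf{AU}$ formula is pending throughout a closed walk of length at most $2D$.
- If an $\mathsf{EU}$ formula is pending at $u$, then it is pending throughout some simple path from $u$ that has exactly $w^2$ states, or has fewer states and ends in an exit.

This test is in PH, and every Hintikka labeling passes it.

For each $\mathsf{AU}$ formula, apply Theorem 4.1 to the subgraph on which it is pending, with unit lengths and with all vertices in $B$. Replace every unranked transition $(u,v)$ with $(u,z_{J(v)})$.

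Mark states as in (F2). Let an $\mathsf{EU}$ formula $\theta$ be pending at $u$, and let $v$ be the least successor of $u$ with $\theta\in J(v)$. Add $(u,z_{J(v)})$ in either of two cases:

- $u$ is marked;
- no path from $u$ of at most $w^2$ states, with $\theta$ pending throughout, ends in an exit or in a marked state.

By the test and (F2), this happens with probability at most $2/w$. Thus (C3) holds, and the patch can be described with PH gates.

Put $J(z_P)=P$. All formulas of $J(z_P)$ are true at $z_P$. Every new transition from an old state $u$ leads to $z_{J(v)}$ for an old successor $v$, and every deleted transition has such a replacement. Hence conditions 1–3 still hold at the old states.

We show by induction on subformulas that each one is true wherever $J$ lists it. Literals, Boolean operators and next operators are immediate. For an until or weak until formula $\theta$, conditions 2 and 3 propagate $\theta$ and $\psi_1$ along all paths, or along some path, according to the quantifier. The propagation reaches a state that lists $\psi_2$, reaches a root $z_P$ with $\theta\in P$, or continues forever through old states where $\theta$ is pending. This settles the weak until cases.

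For $\mathsf{AU}$, the last alternative is excluded by the ranking function. For $\mathsf{EU}$, the construction provides a path of $N$, with $\theta$ pending throughout, to an exit or to a state with a new transition to a root satisfying $\theta$. If a transition along this path or out of the exit has been replaced, its replacement also leads to a root satisfying $\theta$. This proves (C2). ∎

## 6. The Repair Algorithm with a SAT Oracle

Step 2 of Section 5.1 searches for a single candidate that avoids all obstacles, which is a $\Sigma_2^p$ task. For LTL, it is enough to find a distribution of candidates such that each obstacle is avoided by a constant fraction of them. This can be done with an NP oracle.

We may assume $\varepsilon\ge4^{-n}$, since $4^{-n}|M|=O(1)$. Let $w$ be the least power of two above $cn/\varepsilon$, for a sufficiently large constant $c$. With $T$ as in Section 5.2, we have $T=O(nw)$.

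A *deletion circuit* is a circuit of description length at most $s$. We identify it with the set of transitions of $M$ that it accepts.

**Algorithm 1.**

1. Sample $m$ transitions of $M$ uniformly. For a deletion circuit $C$, let $f(C)$ be the fraction of the sample that it accepts.
2. For $\tau=0,1/m,\dots,1$, start with an empty list of witnesses and repeat the following at most $s+2$ times.
   - (a) Let $\mathcal C$ be the set of deletion circuits with $f(C)\le\tau$ that meet every witness in the list. If it is empty, go to the next $\tau$.
   - (b) Sample $j$ circuits uniformly from $\mathcal C$. Let $x(e)$ be the fraction of them that contain $e$, and set $\ell(e)=1+\lfloor4T\,x(e)\rfloor$.
   - (c) If $M$ has no obstacle under the lengths $\ell$, return the KS given by Lemma 5.2(2). Otherwise add a witness to the list.
3. Return the trivial repair.

The algorithm also returns the trivial repair if a sampling call fails.

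*Proof of Theorem 3.3.* Every possible output is a repair. Membership in $\mathcal C$ is decidable in polynomial time. By (F4), the algorithm therefore runs in polynomial time with an NP oracle, provided that $m$ and $j$ are polynomial.

There are fewer than $2^{s+1}$ deletion circuits, and at most $2^{(2n+1)T}$ sets of at most $T$ transitions. By Hoeffding's inequality and a union bound, we can choose polynomial $m$ and $j$ such that, with probability at least $9/10$, no sampling call fails and both of the following hold.

- Every deletion circuit satisfies $\big|f(C)-|C|/|R|\big|\le1/T$.
- In every round, and for every set of at most $T$ transitions, the fraction of sampled circuits that meet the set is within $1/4$ of the corresponding fraction of $\mathcal C$.

Assume that this event occurs. A witness $Y$ has total length at most $T$. Since $\ell(e)>4T\,x(e)$, we have $\sum_{e\in Y}x(e)\le1/4$. So at most a quarter of the sampled circuits meet $Y$, and at most half of $\mathcal C$ does. Every new witness thus removes at least half of $\mathcal C$.

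We may assume that $\mathrm{del}_s(M)$ is finite. Let $C^*$ attain it. By Lemma 5.2(1), $C^*$ meets every witness. For $\tau=f(C^*)$, the set $\mathcal C$ therefore never becomes empty. It follows that the algorithm returns in Step 2(c) for some $\tau\le f(C^*)$. At that point,
$$\sum_{e\in R}x(e)\le\Big(\tau+\frac1T\Big)|R|\le\mathrm{del}_s(M)+\frac{2|R|}{T},$$
and hence
$$\sum_{e\in R}\ell(e)\le9|R|+4T\,\mathrm{del}_s(M).$$
By Lemma 5.2(2), the expected number of deleted transitions is
$$O(n/w)\sum_{e\in R}\ell(e)=O(\varepsilon/c)\,|R|+O(n^2)\,\mathrm{del}_s(M).$$
The distance is at most twice the number of deletions, plus $|Z|$. Markov's inequality and the choice of $c$ complete the proof. ∎

## 7. Complexity Lower Bounds

We use the following standard consequence of interactive proofs.

**Lemma 7.1.** *For every language $\mathcal L\in\mathrm{NEXP}$, one can map an input $x$ in polynomial time to a circuit that lists the clauses of an exponentially large 3-CNF $\Phi_x$ with the following properties. If $x\in\mathcal L$, then $\Phi_x$ is satisfiable. Otherwise every assignment violates at least a fraction $\gamma=1/\mathrm{poly}(|x|)$ of the clauses.*

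*If $\mathcal L\in\mathrm{PSPACE}$, one can also arrange that there is an assignment $\sigma_x$, with bits computable in polynomial space, that satisfies $\Phi_x$ whenever $x\in\mathcal L$.*

*Proof.* For NEXP, take a two-prover one-round protocol [3, 17]. For PSPACE, take a public-coin protocol whose honest prover uses polynomial space [27]. Both can be chosen with perfect completeness and soundness error at most $1/2$.

Write the provers' strategies as tables. For each random string, the verifier reads polynomially many positions determined by that string and evaluates a polynomial-size circuit. Encode this circuit in 3-CNF with private auxiliary variables, using the same number of clauses for every random string. Let $\Phi_x$ be the conjunction of these formulas.

If $x\notin\mathcal L$, every assignment violates a clause for at least half of the random strings. For PSPACE, let $\sigma_x$ consist of the honest prover's table and the resulting gate values. ∎

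*Proof of Theorem 3.4.* Say that a repair *touches* a state if it removes the state, changes its label, or changes its outgoing transitions. A repair at distance $t$ touches at most $t$ states of $M$.

(1) Take the configuration graph of a deterministic polynomial-space machine, on $n_0$ bits, with $p$ false exactly at rejecting configurations. Add idle bits to reach $n=(n_0+1)^2$ bits. This gives $2^{n-n_0}$ disjoint copies, each with its start configuration as an initial state, and $|M|=2^{n+1}$.

If the machine accepts, then $M\models\mathsf Gp$. Otherwise every repair touches every copy, so $\mathrm{opt}(M)\ge2^{n-n_0}=2^{-\sqrt n}|M|$.

(2) Let
$$\phi=\bigvee_{i=1}^3\mathsf{AX}\Big(\neg a_i\vee(b\wedge\mathsf{AX}\,\mathsf{AF}\,\mathsf{AG}\,p)\vee(\neg b\wedge\mathsf{AX}\,\mathsf{AF}\,\mathsf{AG}\,\neg p)\Big).$$
Apply Lemma 7.1 to a PSPACE-complete language. The model contains the configuration graph of a deterministic machine that computes $\sigma_x$. From the start configuration $u_y$ for a variable $y$, the unique path reaches an absorbing state, which is labeled $p$ exactly when $\sigma_x(y)=1$.

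Add $2^h$ gadgets for every clause. A gadget consists of an initial state and three private successors. The $i$th successor is labeled $a_i$, and also $b$ if the $i$th literal is positive. Its only transition leads to $u_y$, where $y$ is the variable of that literal. If $x$ is in the language, then $M\models\phi$.

Otherwise, let $N$ be any repair. Set $y$ to true exactly when $u_y$ is a state of $N$ that satisfies $\mathsf{AF}\,\mathsf{AG}\,p$. In a total KS, this formula is incompatible with $\mathsf{AF}\,\mathsf{AG}\,\neg p$. An untouched gadget therefore satisfies $\phi$ only if the assignment satisfies its clause. Hence $N$ touches at least a fraction $\gamma$ of the gadgets.

Choose $h$ to be a sufficiently large polynomial in $|x|$. Then the gadgets make up a constant fraction of $M$. Since $n\ge h$, we obtain $\mathrm{opt}(M)\ge|M|/n$.

(3) Let
$$\phi=(c_1\vee c_2\vee c_3)\wedge\bigwedge_{i=1}^3\Big((c_i\wedge\mathsf Xa_i)\to(\mathsf Xb\leftrightarrow\mathsf{XX}p)\Big).$$
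Apply Lemma 7.1 to a NEXP-complete language. Create an initial state for every clause, and a state with a self-loop for every variable. Join each clause to its $i$th variable through $2^h$ private intermediate states in parallel. Label these states $a_i$, and also $b$ if the literal is positive.

If $\Phi_x$ is satisfiable, it suffices to relabel the clause and variable states. We use $p$ to record a satisfying assignment and one $c_i$ to select a true literal in each clause.

Otherwise, read an assignment from the $p$-labels of an arbitrary repair, giving removed variables any value. The state of a violated clause must carry some $c_i$. For each of the corresponding $2^h$ intermediate states, the repair must change its label or delete one of its two transitions. The cost is thus at least $\gamma2^h$ times the number of clauses. For a sufficiently large polynomial $h$, the two costs are at most $\sqrt{|M|}$ and at least $|M|/n$, respectively. ∎

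**Corollary 7.2.** *Unless $\mathrm{PH}=\mathrm{PSPACE}$, the running time in Theorem 3.2 cannot be made polynomial in $\log(1/\varepsilon)$, and its guarantee in terms of $\mathrm{opt}_s$ does not extend to all satisfiable ACTL formulas. Unless $\mathrm{PH}=\mathrm{NEXP}$, $\mathrm{opt}_s$ cannot be replaced by $\mathrm{opt}$ for all satisfiable LTL formulas.*

*Proof.* Run the supposed algorithm on the instances above, with $s=\langle M\rangle$ and with $\varepsilon$ a small constant fraction of the relative gap. On a negative instance, its output is always far from $M$. On a positive instance, Markov's inequality shows that it is much closer with probability at least $2/3$. By (F3), these cases can be told apart with a PH oracle. Bounded-error randomized polynomial time with a PH oracle is contained in PH. ∎

## 8. Related Work

Repair of Kripke structures for CTL was studied in [10, 32], and through SAT solving in [2]. Minimal repair of explicit transition systems for LTL is considered in [4], and game-based program repair in [20].

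The closest work is [12], from which we take the distance and the aim of avoiding state explosion through abstraction. Symmetry quotients are used for the same purpose in [1], and predicate abstraction is combined with repair costs in [25]. These methods are efficient when a small suitable abstraction is available. We are not aware of an earlier result that places sound repair of symbolic models, with a guarantee on the distance, in the polynomial hierarchy.

Our tests are forms of bounded model checking [8]. Repair with respect to bounded correctness appears in [24]. A completion scheme turns such a bounded guarantee into one for all executions. The use of ranking functions to strengthen abstractions is classical [21]. Edit distance has also been combined with abstraction through property testing [23], where the goal is an approximate verdict. Ordinary local queries do not suffice for termination: testing acyclicity of bounded-degree digraphs requires a number of queries polynomial in the number of vertices [6, 14].

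That a digraph without short cycles has a small feedback set follows from Seymour [26] and from Even, Naor, Schieber and Sudan [16]. Their existential bounds are better than ours. Their constructions, like the directed low-diameter decompositions of [7], process the whole graph. The contribution of Theorem 4.1 is that the rank of a single vertex can be evaluated with polynomially many NP queries, even when the graph is exponentially large. Its proof combines random priorities and radii [11], least elements of reachability sets [13], and random pivoting [18].

Algorithm 1 has the shape of counterexample-guided synthesis [29]. Sampling from the surviving circuits with an NP oracle, so that each counterexample eliminates a constant fraction of them, is the halving method of Bshouty et al. [9].

## 9. Conclusions

For fixed satisfiable LTL formulas and fail-safe CTL\* formulas, a symbolic model can be repaired in randomized polynomial time with a PH oracle, although checking it is PSPACE-hard in general. The repaired model is always correct. Its expected distance is within a factor $1+\varepsilon$ of that of the best repair with a short description, up to an additive $\varepsilon|M|+O(1)$. For the full CTL, the same holds when the competing repair comes with a short Hintikka labeling. Without one, the problem is PSPACE-hard.

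Two questions remain open. The first is to identify classes of models for which the oracle gates can be removed from the output. The second is whether Theorem 3.3 can compete with all transition repairs, regardless of their description length. The reduction in Theorem 3.4(3) relies on relabeling and does not exclude this.

## References

1. P. Attie and W. Cocke. Model repair via symmetry. arXiv:2204.11376, 2022.
2. P. Attie and J. Saklawi. Model and program repair via SAT solving. arXiv:0710.3332, 2007.
3. L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1, 1991.
4. T. Baumeister, B. Finkbeiner and H. Torfah. Explainable reactive synthesis. *ATVA*, 2020.
5. M. Bellare, O. Goldreich and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation* 163, 2000.
6. M. Bender and D. Ron. Testing properties of directed graphs: acyclicity and connectivity. *Random Structures & Algorithms* 20, 2002.
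7. A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.
8. A. Biere, A. Cimatti, E. Clarke and Y. Zhu. Symbolic model checking without BDDs. *TACAS*, 1999.
9. N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS* 52, 1996.
10. F. Buccafurri, T. Eiter, G. Gottlob and N. Leone. Enhancing model checking in verification by AI techniques. *Artificial Intelligence* 112, 1999.
11. G. Călinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.
12. G. Chatzieleftheriou, B. Bonakdarpour, P. Katsaros and S. A. Smolka. Abstract model repair. *Logical Methods in Computer Science* 11(3:11), 2015.
13. E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS* 55, 1997.
14. A. Czumaj, P. Peng and Y. Wang. Near-linear lower bounds for testing directed acyclicity. arXiv:2611.04901, 2026.
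15. E. A. Emerson and J. Y. Halpern. Decision procedures and expressiveness in the temporal logic of branching time. *JCSS* 30, 1985.
16. G. Even, J. Naor, B. Schieber and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20, 1998.
17. U. Feige and L. Lovász. Two-prover one-round proof systems: their power and their problems. *STOC*, 1992.
18. L. Fleischer, B. Hendrickson and A. Pınar. On identifying strongly connected components in parallel. *IPDPS Workshops*, 2000.
19. P. Indyk. A small approximately min-wise independent family of hash functions. *Journal of Algorithms* 38, 2001.
20. B. Jobstmann, A. Griesmayer and R. Bloem. Program repair as a game. *CAV*, 2005.
21. Y. Kesten and A. Pnueli. Verification by augmented finitary abstraction. *Information and Computation* 163, 2000.
22. O. Kupferman, M. Y. Vardi and P. Wolper. An automata-theoretic approach to branching-time model checking. *JACM* 47, 2000.
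23. S. Laplante, R. Lassaigne, F. Magniez, S. Peyronnet and M. de Rougemont. Probabilistic abstraction for model checking: an approach based on property testing. *ACM TOCL* 8, 2007.
24. B.-C. Rothenberg and O. Grumberg. Sound and complete mutation-based program repair. *FM*, 2016.
25. R. Samanta, O. Olivo and E. A. Emerson. Cost-aware automatic program repair. *SAS*, 2014.
26. P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.
27. A. Shamir. IP = PSPACE. *JACM* 39, 1992.
28. M. Sipser. A complexity theoretic approach to randomness. *STOC*, 1983.
29. A. Solar-Lezama, L. Tancau, R. Bodík, S. Seshia and V. Saraswat. Combinatorial sketching for finite programs. *ASPLOS*, 2006.
30. L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.
31. M. Y. Vardi and P. Wolper. Reasoning about infinite computations. *Information and Computation* 115, 1994.
32. Y. Zhang and Y. Ding. CTL model update for system modifications. *JAIR* 31, 2008.
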